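\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\e}{\mathrm e}
\newcommand{\vd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Osc}{\operatorname{Osc}}
\newcommand{\WC}{\mathbf{WC}}

\begin{document}

\title{\bf A One-Big-Jump Principle for Isoperimetric and Weak Poincar\'e Inequalities of Convolution Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12cm}\small
{\bf Abstract.} By a martingale argument, an isoperimetric inequality is proved for convolutions of probability measures on $\R^d$ that satisfy weak Cheeger inequalities. Its constants depend neither on $d$ nor on the number of factors, and the leading ones are asymptotically sharp. It gives an isoperimetric counterpart of Nagaev's large deviation theorem. If $\mu$ has a finite moment of order greater than two and its isoperimetric profile is at least a positive convex function $J(t)=o(t)$, then, as $t\to0$ and uniformly in $n$, the profile of $\mu^{*n}$ is asymptotically at least the infimal convolution of the Gaussian profile and $nJ(t/n)$. It also shows that every normalized $p$-stable law, $0<p<2$, has profile $(1+o(1))\,p\,t^{1+1/p}$ as $t\to0$, uniformly in the dimension and the spectral measure. Corresponding weak Poincar\'e inequalities and examples are given.

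\smallskip
{\it Key words and phrases.} Weak Poincar\'e inequality, isoperimetry, convolution, heavy tails, stable law.
\end{minipage}
\end{center}

\section{Introduction}

A diffusion whose invariant measure has heavy tails has no spectral gap. Its speed of convergence is described by the \emph{weak Poincar\'e inequality} of R\"ockner and Wang \cite{RW}. For a probability measure $\mu$ on $\R^d$ and $r>0$, let $\alpha_\mu(r)$ be the least constant such that
\begin{equation}\label{wp}
\Var_\mu(f)\le\alpha_\mu(r)\,\mu(|\nabla f|^2)+r\Osc^2(f),\qquad f\in C_b^1(\R^d),
\end{equation}
where $\Osc(f)=\sup f-\inf f$. The rate $\alpha_\mu$ is in turn controlled by the \emph{isoperimetric profile}, which we take in its monotone form
$$I_\mu(t):=\inf\{\mu^+(A):\ t\le\mu(A)\le1/2\},\qquad \mu^+(A):=\liminf_{h\downarrow0}\frac{\mu(A^h\setminus A)}h.$$
Here $0<t\le1/2$, $A$ is a Borel set and $A^h$ is its open Euclidean $h$-neighbourhood.

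Functional inequalities for convolutions, that is, for sums of independent random vectors, were studied by Zimmermann \cite{Zim} and by F.-Y. Wang and J. Wang \cite{WW}. Cheng and Zhang \cite{CZ} took up the heavy-tailed case and estimated $\alpha_{\mu*\nu}$ by Lyapunov conditions; see also the recent work \cite{CCG}. Their constants depend in an unspecified way on the two factors and on $d$. Thus their results do not describe a sum of many terms, or the stable law to which such a sum may converge. These are the subject of the present article.

The available tool for many terms is tensorization. Barthe, Cattiaux and Roberto \cite{BCR} proved that $\alpha_{\mu^{\otimes n}}(r)\le\alpha_\mu(r/n)$. For a class of heavy-tailed laws on the line, Cattiaux, Gozlan, Guillin and Roberto \cite{CGGR} obtained bounds of the form $I_{\mu^{\otimes n}}(t)\ge c\,nI_\mu(ct/n)$. Since summation is $\sqrt n$-Lipschitz, these give
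\begin{equation}\label{tensor}
\alpha_{\mu^{*n}}(r)\le n\,\alpha_\mu(r/n),\qquad I_{\mu^{*n}}(t)\ge c\sqrt n\,I_\mu(ct/n).
\end{equation}
Large deviation theory suggests that much more is true. By Nagaev's theorem (see \cite{Nag}), a sum $S_n$ of centered i.i.d.\ real variables with variance $\sigma^2$ and regularly varying tails of index $p>2$ satisfies
$$\PP(S_n>x)\sim1-\Phi\Big(\frac x{\sigma\sqrt n}\Big)+n\PP(X_1>x),\qquad x\ge\sqrt n,$$
where $\Phi$ is the standard normal distribution function. So a large value of $S_n$ is produced either by a Gaussian fluctuation or by one big jump.

We show that the same two mechanisms bound the boundary measure of \emph{every} Borel set, in every dimension and with the same constants. Let $I_\mu\ge J$, where $J$ is convex, positive and $J(t)=o(t)$. Let $\mu$ have a finite moment of order greater than two, and let $\sigma^2$ be the largest eigenvalue of its covariance matrix. Theorem \ref{th-nagaev} states that for every $\varepsilon\in(0,1)$, all sufficiently small $t$ and all $n\ge1$,
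\begin{equation}\label{nagaev}
I_{\mu^{*n}}(t)\ge\min_{\substack{t_1,t_2\ge0\\ t_1+t_2=(1-\varepsilon)t}}\bigg\{\frac{t_1\sqrt{2\log(1/t)}}{\sigma\sqrt n}+nJ\Big(\frac{t_2}n\Big)\bigg\}.
\end{equation}
In Example \ref{ex-poly}, half-spaces asymptotically attain the first term and complements of balls attain the second. We do not determine the exact profile at the crossover between the two regimes, nor at fixed $t$.

The general inequality behind \eqref{nagaev}, Theorem \ref{th-main}, needs no moments, densities or identical distributions, and it passes to weak limits. From it we deduce that every $p$-stable law, $0<p<2$, whose L\'evy measure gives mass one to $\{|x|>1\}$, satisfies
$$I_\mu(t)\sim p\,t^{1+1/p}\qquad(t\to0),$$
uniformly in the dimension and the spectral measure. For these laws, concentration of Lipschitz functions was proved by Houdr\'e and Marchal \cite{HM}. Finally, if $\mu$ is only assumed to have finite covariance, the first bound in \eqref{tensor} can be replaced by $\alpha_{\mu^{*n}}(r)\le24n\sigma^2+5\alpha_\mu(r/(4n))$.

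Our method is to construct a Lyapunov type function for the pair of martingales generated by $f(S_n)$ and $\nabla f(S_n)$. Several ingredients have precedents. Martingale proofs of Gaussian isoperimetry are due to Capitaine, Hsu and Ledoux \cite{CHL} and to Barthe and Maurey \cite{BM}. Weak Cheeger inequalities come from Bobkov \cite{Bob} and \cite{CGGR}. Lower bounds on $\mu^+(A)$ by multiples of $\mu(A)-\mu(A)^{1+\delta}$, and their functional forms, were used for products by Barthe and Huou \cite{BH}. Johnson \cite{Joh} and Courtade \cite{Cou} used the fact that a function with nearly constant gradient is nearly linear to study ordinary Poincar\'e constants of sums. The difficulty here is that the gradient is controlled only in $L^1$, and that the big jumps must be paid for without losing a constant factor.

Section 2 contains the general inequalities. Section 3 applies them to convolution powers and stable laws. Section 4 treats the convolution powers of two examples from \cite{CZ}.

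\section{Weak Cheeger and weak Poincar\'e inequalities via martingales}

We state the results first and prove them afterwards.

\subsection{Main results}

Let $\beta>0$ and $r\ge0$. We use the following weak Cheeger inequality.
\begin{description}
\item[Hypothesis $\WC(\beta,r)$.] $\mu(A)\le\beta\mu^+(A)+r$ for all Borel sets $A$ with $\mu(A)\le1/2$.
\end{description}
If $X,X'$ are independent with law $\mu$, define the truncated moments
$$m_k(\mu,\beta):=\sup_{|\theta|\le1}\E\Big[\Big(\frac{|\langle\theta,X-X'\rangle|}\beta\wedge1\Big)^k\Big],\qquad k=2,3.$$
They involve only one-dimensional marginals. Clearly $m_3\le m_2$, and $m_2\le2\sigma^2/\beta^2$ if the covariance matrix of $\mu$ is at most $\sigma^2\mathrm{Id}$.

\begin{theorem}\label{th-main}
For every $\varepsilon\in(0,1]$ there are constants $\delta,K>0$, depending only on $\varepsilon$, with the following property. Let $\mu_i$, $1\le i\le n$, be probability measures on $\R^d$ satisfying $\WC(\beta,r_i)$. Put
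$$\mu=\mu_1*\cdots*\mu_n,\qquad r=\sum_{i=1}^nr_i,\qquad H=\sum_{i=1}^n\Big(\frac14m_2(\mu_i,\beta)+Km_3(\mu_i,\beta)\Big).$$
Then for every $f\in C_b^1(\R^d)$ with $0\le f\le1$,
\begin{equation}\label{main-f}
\mu(f^{1+\delta})\le\e^{\delta H}\mu(f)^{1+\delta}+(1+\varepsilon)\beta\mu(|\nabla f|)+r.
\end{equation}
Consequently, for every Borel set $A$,
\begin{equation}\label{main-A}
\mu(A)\Big[1-\big(\e^H\mu(A)\big)^\delta\Big]\le(1+\varepsilon)\beta\mu^+(A)+r.
\end{equation}
\end{theorem}

\begin{remark}
(i) On sets of measure much smaller than $\e^{-H}$, the convolution thus keeps almost the same $\beta$ as a single factor, and the defects $r_i$ add up. For $n$ factors of covariance at most $\sigma^2\mathrm{Id}$, the first part of $H$ is at most $n\sigma^2/(2\beta^2)$. This is the Gaussian large deviation exponent at the point where the logarithm of the $N(0,n\sigma^2)$ density has slope $-1/\beta$.

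(ii) The theorem fails for $\varepsilon=0$. The standard exponential law satisfies $\WC(1,0)$. For its convolution square $\mu$ and $A=(x,\infty)$, we have $\mu(A)=(1+x)\e^{-x}$ and $\mu(A)-\mu^+(A)=\e^{-x}$, which is not $O(\mu(A)^{1+\delta})$.
\end{remark}

If the factors satisfy only weak Poincar\'e inequalities, a simpler argument gives an $L^2$ version with non-sharp constants.

\begin{theorem}\label{th-L2}
Let $\alpha_{\mu_i}(r_i)\le\beta^2$ for $1\le i\le n$, and let $\mu=\mu_1*\cdots*\mu_n$. Then
$$\alpha_\mu\Big(4\sum_{i=1}^nr_i\Big)\le\beta^2\Big(5+12\sum_{i=1}^nm_2(\mu_i,\beta)\Big).$$
In particular, every probability measure $\nu$ with covariance at most $\sigma^2\mathrm{Id}$ satisfies
$$\alpha_{\nu^{*n}}(r)\le24n\sigma^2+5\alpha_\nu\Big(\frac r{4n}\Big),\qquad r>0.$$
\end{theorem}

\subsection{Proofs}

We write $\mu(g;B)=\int_Bg\,\vd\mu$. For Lipschitz $g$, put $|\nabla g|(x)=\limsup_{y\to x}|g(y)-g(x)|/|y-x|$. We need three standard facts.

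First, the co-area inequality $\mu(|\nabla g|)\ge\int\mu^+(\{g>s\})\,\vd s$ holds for every probability measure $\mu$ and every bounded Lipschitz $g$ (see \cite{BoH}). Hence $\WC(\beta,r)$ implies, for such $g$,
\begin{equation}\label{coarea}
\mu(g)\le\beta\mu(|\nabla g|)+r\sup g\qquad\text{if } g\ge0\text{ and }\mu(g>0)\le1/2.
\end{equation}
Applying this to $(f-y)_+^2$ and $(f-y)_-^2$, with $y$ a median of $f$, gives
\begin{equation}\label{cheeger}
\WC(\beta,r)\ \Longrightarrow\ \alpha_\mu(2r)\le4\beta^2.
\end{equation}

Second, if $\mu^+(A)<\infty$, there are $f_j\in C_b^1(\R^d)$ such that
\begin{equation}\label{approx}
0\le f_j\le1,\qquad f_j\to\one_A\text{ in }L^1(\mu),\qquad\limsup_j\mu(|\nabla f_j|)\le\mu^+(A).
\end{equation}
Indeed, mollify $\big(1-\mathrm{dist}(\cdot,A^{\kappa h})/((1-3\kappa)h)\big)_+$ at scale $\kappa h$. The result lies between $\one_A$ and $\one_{A^h}$, and its gradient has norm at most $\one_{A^h\setminus A}/((1-3\kappa)h)$. Then let $h,\kappa\to0$ along suitable sequences. In particular, \eqref{main-f} implies \eqref{main-A}.

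Third, if $Y,Y'$ are i.i.d.\ real variables with median $y$, then
\begin{equation}\label{symm}
\PP(|Y-y|>s)\le2\PP(|Y-Y'|>s),\qquad s\ge0.
\end{equation}

The next two lemmas concern a single factor. Fix $\eta\in(0,1/8]$ and put $b=1-4\eta$. Until the end of the proof of Theorem \ref{th-main}, $C$ denotes constants depending only on $\eta$. Let $\mu$ satisfy $\WC(b,r)$, and write $m_k=m_k(\mu,b)$. Let $\rho\in C_b^1(\R^d)$ be such that
\begin{equation}\label{rho}
0<\inf\rho,\qquad\rho\le N,\qquad\mu(\rho)=1,\qquad|v|\le1,\quad\text{where }v:=\mu(\nabla\rho).
\end{equation}
Note that $N\ge1$. Set $\phi(x)=x\wedge x^2$ and
$$U=\frac{\nabla\rho}\rho,\qquad D=\mu\big(\rho\,\phi(|U-v|)\big),\qquad a=|\rho-1|\wedge1,\qquad\cE=D+m_3+rN.$$
The first lemma compares $\rho-1$ with a truncated linear function.

\begin{lemma}\label{lem-lin}
We have $\mu(a^2)\le\frac{1-\eta}2m_2+C\cE$ and $\mu(a^3)\le C\cE$.
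\end{lemma}

\begin{proof}
\emph{Step 1: the linear part.} Let $y$ be a median of $\langle v,\cdot\rangle$ under $\mu$, and let $\ell(x)$ be the truncation of $\langle v,x\rangle-y$ to $[-1,1]$. Put $\bar\ell=\ell-\mu(\ell)$ and $\xi=\langle v,X-X'\rangle$. Then $|\ell(X)-\ell(X')|\le|\xi|\wedge2$. Separating the cases $|\xi|\le b$ and $|\xi|>b$, and using \eqref{symm} for the second bound, we get
\begin{equation}\label{ell}
\mu(\bar\ell^2)\le\frac{b^2}2m_2+2m_3,\qquad\mu(|\ell|^3)\le2m_3.
\end{equation}

\emph{Step 2: the logarithmic remainder.} Write $\rho=w\e^{\ell+Q}$, with the constant $w>0$ chosen so that $0$ is a median of $Q$. Since $\rho\ge w/\e$ on $\{Q\ge0\}$, we have $w\le2\e$. Moreover,
$$|\nabla Q|\le|U-v|+\one_{\{|\ell|=1\}}.$$
Let $G=|Q|\wedge1$. Apply \eqref{coarea} to $(Q_+\wedge1)^2$ and $(Q_-\wedge1)^2$ and add the results:
$$\mu(G^2)\le2\mu\big(G|U-v|;|Q|\le1\big)+2\mu(|\ell|^3)+2r.$$
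Now $2Gx\le G^2/2+2\phi(x)$ for $x\ge0$, and $w\le\e^2\rho$ on $\{|Q|\le1\}$. Therefore
\begin{equation}\label{G}
w\mu(G^2)\le4\e^2D+4w(2m_3+r)\le C\cE.
\end{equation}

\emph{Step 3: large values of $\rho$.} Let $g=(\rho-\e^2w)_+$ and $B=\{\rho\ge\e^2w\}$. Then $B\subset\{Q\ge1\}$, so $\mu(B)\le\frac12\wedge\mu(G^2)$. Since $x\le\eta+\phi(x)/\eta$, we have
$$b|U|\le1-3\eta+\phi(|U-v|)/\eta.$$
As $|\nabla g|\le\rho|U|\one_B$, inequality \eqref{coarea} gives
$$\mu(\rho;B)=\mu(g)+\e^2w\mu(B)\le(1-3\eta)\mu(\rho;B)+D/\eta+rN+\e^2w\mu(G^2).$$
By \eqref{G}, it follows that $\mu(g)\le\mu(\rho;B)\le C\cE$.

\emph{Step 4: conclusion.} Define $\zeta$ by $\rho=w+w\ell+\zeta+g$. If $|Q|<1$, then $g=0$ and Taylor's formula gives $|\zeta|\le Cw(\ell^2+G)$. If $|Q|\ge1$, the same bound holds because $G=1$ and $0\le\rho-g\le\e^2w$. Thus $\mu(\zeta^2)\le C\cE$ by \eqref{ell} and \eqref{G}. Taking means in the definition of $\zeta$, and using $g\ge0$, we obtain
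$$w\le1+C\mu(\ell^2)^{1/2}+C\cE^{1/2},\qquad\rho-1=w\bar\ell+(\zeta-\mu(\zeta))+(g-\mu(g)).$$
Hence $a':=(a-|\bar\ell|)_+$ satisfies $a'\le1$ and
$$a'\le(w-1)_+|\bar\ell|+|\zeta-\mu(\zeta)|+(g\wedge1)+(\mu(g)\wedge1).$$
Since $\mu(\ell^2)^2\le\mu(|\ell|^3)$ and $(x\wedge1)^2\le x$, this yields $\mu(a'^2)\le C\cE$. Finally,
$$\mu(a^2)\le(1+\eta)\mu(\bar\ell^2)+C\mu(a'^2),\qquad\mu(a^3)\le C\mu(|\ell|^3)+C\mu(a'^2).$$
The lemma follows from \eqref{ell} and $(1+\eta)b^2\le1-\eta$.
\end{proof}

Next consider the concave $1$-Lipschitz function
$$\omega(x)=1-(1-2\eta)|x|-\eta\big(\sqrt{1+|x|^2}-1\big),\qquad x\in\R^d.$$
It satisfies
\begin{equation}\label{omega}
1-(1-\eta)|x|\le\omega(x)\le1-(1-2\eta)|x|,
\end{equation}
so that $\eta\le\omega(v)\le1$. The Hessian of $\sqrt{1+|x|^2}$ is at least $5^{-3/2}\mathrm{Id}$ on $\{|x|\le2\}$. Hence this function exceeds its tangent plane at $v$ by at least $\phi(|x-v|)/24$. For $|x-v|\le1$ this is Taylor's formula, and for $|x-v|>1$ it follows by convexity along rays from $v$. Since $\mu(\rho U)=v$, and so $\mu(\rho|U|)\ge|v|$, we conclude that
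\begin{equation}\label{gain}
\mu\big(\rho\,\omega(U)\big)\le\omega(v)-\frac\eta{24}D.
\end{equation}

\begin{lemma}\label{lem-step}
There are $\delta,K>0$, depending only on $\eta$, such that for every $\Lambda\ge1$,
$$\mu\Big(\rho\,\big((\rho\vee\tfrac12)\wedge\Lambda\big)^\delta\,\omega(U)\Big)\le\e^{\delta(m_2/4+Km_3)}\omega(v)+rN\Lambda^\delta.$$
\end{lemma}

\begin{proof}
Let $0<\delta\le\eta$; the constants $C$ below do not depend on $\delta$ or $\Lambda$. Put
$$\psi(x)=x\Big[\big((x\vee\tfrac12)\wedge\Lambda\big)^\delta-1\Big],\qquad\lambda=\e^{1/\eta}>2.$$
The left side of the lemma is $\mu(\rho\,\omega(U))+\mu(\psi(\rho)\omega(U))$. We split the second term at $\rho=\lambda$.

\emph{The region $\rho\ge\lambda$.} On $[\lambda,\infty)$ the function $\psi$ is non-negative and non-decreasing, and its one-sided derivatives satisfy
$$x\psi'(x)\le(1+2\eta)\psi(x).$$
Indeed, $x\psi'=\psi$ to the right of $\Lambda$. Between $\lambda$ and $\Lambda$, if $\Lambda>\lambda$, we have $x\psi'=(1+\delta)\psi+\delta x$ and $\psi\ge\delta x\log\lambda=\delta x/\eta$.

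Apply \eqref{coarea} to $g=\psi(\rho\vee\lambda)-\psi(\lambda)$. This is allowed because $\mu(\rho\ge\lambda)\le1/\lambda$. We have
$$|\nabla g|\le(1+2\eta)\psi(\rho)|U|\one_{\{\rho\ge\lambda\}},\qquad\sup g\le N(\Lambda^\delta-1).$$
Since $b(1+2\eta)\le1-2\eta$, the upper bound in \eqref{omega} gives
\begin{align}
\mu\big(\psi(\rho)\omega(U);\rho\ge\lambda\big)&\le\psi(\lambda)\mu(\rho\ge\lambda)+\mu(g)-b\mu(|\nabla g|)\notag\\
&\le C\delta\mu(a^3)+rN(\Lambda^\delta-1).\label{big}
\end{align}

\emph{The region $\rho<\lambda$.} Here
$$|\psi(\rho)|\le C\delta\rho a,\qquad\psi(\rho)\le\delta(\rho-1)+\frac{\delta(1+\delta)}2a^2+C\delta a^3.$$
The first bound holds because $(\rho\vee\frac12)\wedge\Lambda$ is at least $1/2$ and lies between $\rho$ and $1$. For $\rho\ge1/2$, the second follows from $\psi(\rho)\le\rho^{1+\delta}-\rho$ and Taylor's formula. For $\rho<1/2$, it holds because $\psi(\rho)\le0$ and $a>1/2$.

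We also have
$$\psi(\rho)\omega(U)\le\psi(\rho)\omega(v)+|\psi(\rho)|\,|U-v|,\qquad a|U-v|\le\sqrt\delta\,a^2+\frac{\phi(|U-v|)}{\sqrt\delta}.$$
Since $\mu(\rho-1;\rho<\lambda)\le0$ and $\eta\le\omega(v)\le1$, these estimates give
\begin{equation}\label{small}
\mu\big(\psi(\rho)\omega(U);\rho<\lambda\big)\le\frac\delta2(1+C\sqrt\delta)\,\omega(v)\mu(a^2)+C\delta\mu(a^3)+C\sqrt\delta\,D.
\end{equation}

Add \eqref{gain}, \eqref{big} and \eqref{small}, and use Lemma \ref{lem-lin}. The left side of the lemma is then at most
$$\omega(v)\Big[1+\frac\delta4(1+C\sqrt\delta)(1-\eta)m_2+C\delta m_3\Big]+\Big(C\sqrt\delta-\frac\eta{24}\Big)D+rN(\Lambda^\delta-1+C\delta).$$
It remains to take $K=C$ and to choose $\delta$ with $C\sqrt\delta\le\eta/24$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th-main}}]
Let $\eta=\varepsilon/8$, so that $1/b\le1+\varepsilon$, and take $\delta,K$ from Lemma \ref{lem-step}. After a dilation we may assume that $\beta=b$. It then suffices to prove \eqref{main-f} with $1$ in place of $(1+\varepsilon)\beta$. By approximation we may also assume that $\inf f>0$.

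Let $X_i$ be independent with laws $\mu_i$, let $S_i=X_1+\dots+X_i$, and let $(\cF_i)$ be the natural filtration. Put $f_i(x)=\E f(x+S_n-S_i)$ and
$$F_i=f_i(S_i)=\E[f(S_n)|\cF_i],\qquad M_i=\nabla f_i(S_i)=\E[\nabla f(S_n)|\cF_i],\qquad U_i=\frac{M_i}{F_i}.$$
Let $h_i$ be the $i$-th term of $H$. Define
$$Y_0=\e^HF_0,\qquad Y_i=Y_{i-1}\e^{-h_i}\Big(\frac{F_i}{F_{i-1}}\vee\frac12\Big),\qquad W_i=F_i\,(Y_i\wedge1)^\delta\,\omega(U_i).$$
The variables $W_i$ are bounded, and $Y_n\ge F_n$. Let $\tau$ be the first $i\ge0$ such that $Y_i\ge1$, or $|U_i|>1$, or $i=n$.

Fix $i\ge1$ and condition on $\cF_{i-1}$. On $\{\tau\ge i\}$, the function $\rho=f_i(S_{i-1}+\cdot)/F_{i-1}$ satisfies \eqref{rho} for $\mu_i$, with $N=1/F_{i-1}$ and $v=U_{i-1}$. Take $\Lambda=\e^{h_i}/Y_{i-1}\ge1$. Then $Y_i\wedge1=\Lambda^{-1}\big((\rho(X_i)\vee\frac12)\wedge\Lambda\big)$, so Lemma \ref{lem-step} gives
$$\E[W_i|\cF_{i-1}]\le F_{i-1}\Lambda^{-\delta}\big(\e^{\delta h_i}\omega(U_{i-1})+r_iN\Lambda^\delta\big)=W_{i-1}+r_i\quad\text{on }\{\tau\ge i\}.$$
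Summing over $i$, we obtain
\begin{equation}\label{super}
\E W_\tau\le W_0+r\le\e^{\delta H}\mu(f)^{1+\delta}+r.
\end{equation}

We claim that
\begin{equation}\label{end}
W_\tau\ge\E\big[f(S_n)^{1+\delta}-|\nabla f(S_n)|\,\big|\,\cF_\tau\big].
\end{equation}
By \eqref{omega}, $W_\tau\ge(Y_\tau\wedge1)^\delta(F_\tau-|M_\tau|)$. If $Y_\tau\ge1$, the right side equals $F_\tau-|M_\tau|$. If $|U_\tau|>1$, it is at least $F_\tau-|M_\tau|$, because this number is negative. In both cases \eqref{end} follows from Jensen's inequality and $f\le1$. In the remaining case $\tau=n$, and \eqref{end} follows from $F_n\le Y_n\wedge1\le1$. Together, \eqref{super} and \eqref{end} prove \eqref{main-f}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th-L2}}]
Since $\Var_\mu(f)\le\Osc^2(f)/4$, we may assume that $\sum r_i\le1/16$. For $f\in C_b^1(\R^d)$, define $f_i,F_i,M_i$ as above. Condition on $\cF_{i-1}$ and write $g=f_i(S_{i-1}+\cdot)$, $m_2=m_2(\mu_i,\beta)$ and $M=M_{i-1}=|M|\theta$ with $|\theta|=1$.

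Let $y$ be a $\mu_i$-median of $\langle\theta,\cdot\rangle$. Let $\ell$ be $|M|$ times the truncation of $\langle\theta,\cdot\rangle-y$ to $[-\beta,\beta]$, and let $B=\{|\langle\theta,\cdot\rangle-y|\ge\beta\}$. By \eqref{symm}, $\mu_i(\ell^2)\le2\beta^2|M|^2m_2$ and $\mu_i(B)\le2m_2$. Also
$$|\nabla(g-\ell)|\le|\nabla g-M|+|M|\one_B,\qquad\Osc(g-\ell)\le\Osc(f)+2\beta|M|.$$
We may use these bounds in \eqref{wp}, by approximating the truncation uniformly with $C^1$ functions whose derivative lies in $[0,1]$ and equals $1$ on $[-\beta,\beta]$. Thus
\begin{align*}
\Var_{\mu_i}(g)&\le2\mu_i(\ell^2)+2\Var_{\mu_i}(g-\ell)\\
&\le4\beta^2\mu_i(|\nabla g-M|^2)+\beta^2(12m_2+16r_i)|M|^2+4r_i\Osc^2(f).
\end{align*}
Take expectations and sum over $i$. The left side becomes $\sum\E(F_i-F_{i-1})^2=\Var_\mu(f)$. On the right, both $\sum\E|M_i-M_{i-1}|^2$ and each $\E|M_{i-1}|^2$ are at most $\mu(|\nabla f|^2)$. This proves the first assertion. The second follows from $m_2\le2\sigma^2/\beta^2$.
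\end{proof}

\section{Application to convolution powers and stable laws}

We now choose the scale $\beta$ in Theorem \ref{th-main} according to the measure of the set.

\subsection{Main results}

\begin{theorem}\label{th-nagaev}
Let $\mu$ be a probability measure on $\R^d$ with covariance at most $\sigma^2\mathrm{Id}$, $\sigma>0$. Assume that $I_\mu\ge J$, where $J$ is convex on $[0,1/2]$, $J(0)=0$ and $J>0$ on $(0,1/2]$.
\begin{itemize}
\item[{\rm(a)}] There is a universal constant $c\in(0,1)$ such that for all $n\ge1$ and $t\in(0,1/2]$,
$$I_{\mu^{*n}}(t)\ge c\min\bigg\{\frac{t\sqrt{\log(1/t)}}{\sigma\sqrt n},\ nJ\Big(\frac{ct}n\Big)\bigg\}.$$
\item[{\rm(b)}] Assume also that $J(s)=o(s)$ as $s\to0$, and that $\E|\langle\theta,X-X'\rangle|^q\le M$ for all $|\theta|\le1$, for some $q\in(2,3]$ and $M<\infty$. Then for every $\varepsilon\in(0,1)$ there is $t_0>0$, depending only on $\varepsilon,J,\sigma,q,M$, such that \eqref{nagaev} holds for all $t\le t_0$ and all $n\ge1$.
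\end{itemize}
\end{theorem}

For $0<p<2$, a $p$-stable law other than a point mass is infinitely divisible without Gaussian part. After a dilation, its L\'evy measure is
\begin{equation}\label{levy}
\Pi(B)=\int_{S^{d-1}}\int_0^\infty\one_B(u\theta)\,\frac{p\,\vd u}{u^{1+p}}\,\varsigma(\vd\theta)
\end{equation}
for some probability measure $\varsigma$, the spectral measure. No symmetry or non-degeneracy of $\varsigma$ is assumed.

\begin{theorem}\label{th-stable}
Let $0<p<2$, and let $\mu$ be a $p$-stable law on $\R^d$ with L\'evy measure \eqref{levy}. There are $c_p,C_p,r_p>0$, depending only on $p$, such that the following hold.
\begin{itemize}
\item[{\rm(a)}] $I_\mu(t)\ge c_pt^{1+1/p}$ for all $t\in(0,1/2]$, and
$$\lim_{t\to0}\frac{I_\mu(t)}{p\,t^{1+1/p}}=1$$
uniformly in $d$ and $\mu$. Complements of Euclidean balls are asymptotically optimal.
\item[{\rm(b)}] $c_pr^{-2/p}\le\alpha_\mu(r)\le C_pr^{-2/p}$ for $0<r\le r_p$.
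\end{itemize}
\end{theorem}

\subsection{Proofs}

We write $J'$ for the right derivative of a convex function $J$. If $I_\mu\ge J$, $J(0)=0$, and $J$ has a supporting line of slope $k>0$ at $s$, then
\begin{equation}\label{tangent}
\mu\text{ satisfies }\WC\big(1/k,\ s-J(s)/k\big).
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{th-nagaev}}]
Let $A$ have measure $t\in(0,1/2]$ and boundary measure $P$ under $\mu^{*n}$. Put $L=\log(1/t)$.

(a) Take $\delta,K$ from Theorem \ref{th-main} with $\varepsilon=1$. For $\beta=1/k$ we have $H\le K_1n\sigma^2k^2$, where $K_1=\frac12+2K$. Set
$$c_0=1-2^{-\delta/2},\qquad s=\frac{c_0t}{2n},\qquad k=\min\bigg\{\sqrt{\frac L{2K_1n\sigma^2}},\ \frac{J(s)}s\bigg\}.$$
Since $J(x)/x$ is non-decreasing, $\mu$ satisfies $\WC(1/k,s)$. Also $(\e^Ht)^\delta\le t^{\delta/2}\le1-c_0$. Thus \eqref{main-A} gives $c_0t\le2P/k+c_0t/2$, that is, $P\ge c_0kt/4$. So $P$ is at least the bound stated in (a). That bound is non-decreasing in $t$, and hence it holds for $I_{\mu^{*n}}(t)$.

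(b) Take $\delta,K$ corresponding to $\varepsilon$, and set
$$t'=(1-\varepsilon)t,\qquad k_0=\frac{\sqrt{2L}}{\sigma\sqrt n},\qquad k=\min\{(1-\varepsilon)k_0,\ J'(t'/n)\}.$$
Since $J'(0)=0$, there is $s\in[0,t'/n]$ at which $J$ has a supporting line of slope $k$. If $k=J'(t'/n)$, we choose $s=t'/n$. We apply Theorem \ref{th-main} with \eqref{tangent}.

As $t\to0$, we have $k\le J'(t')\to0$ uniformly in $n$. Moreover $m_3(\mu,1/k)\le Mk^q$. Hence there is $t_*=t_*(\varepsilon,J,\sigma,q,M)\in(0,1/2)$ such that for $t\le t_*$,
$$H\le(1+\varepsilon)\frac{n\sigma^2k^2}2\le(1-\varepsilon)L,\qquad(\e^Ht)^\delta\le t^{\varepsilon\delta}\le\varepsilon.$$
Then \eqref{main-A} gives
$$(1+\varepsilon)P\ge k(t'-ns)+nJ(s)\ge(1-\varepsilon)\big[k_0(t'-ns)+nJ(s)\big].$$
The last step uses that either $k=(1-\varepsilon)k_0$ or $ns=t'$.

Denote the right side of \eqref{nagaev} by $\Psi(t)$. Since $\kappa J(x)\ge J(\kappa x)$ for $\kappa\in[0,1]$, running the argument with $\varepsilon/3$ shows that $P\ge\Psi(t)$ whenever $t\le t_*$. Writing $t_1,t_2$ as fixed fractions of $t$, we see that $\Psi$ is non-decreasing. So every set with measure in $[t,t_*]$ has boundary measure at least $\Psi(t)$.

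Finally, choose $t_0\le c^2t_*$ with $t_0\sqrt{2\log(1/t_0)}\le ct_*\sqrt{\log(1/t_*)}$. By (a), for $t\le t_0$ every set with measure in $[t_*,1/2]$ has boundary measure at least $\min\{k_0t,nJ(t/n)\}\ge\Psi(t)$.
\end{proof}

For stable laws, and for the examples, we need a Hardy type inequality along a ray and an upper bound for the profile.

\begin{lemma}\label{lem-hardy}
Let $R\ge0$ be a random variable whose tail $T(u)=\PP(R>u)$ is $C^1$ on $[u_0,\infty)$, $u_0\ge0$. Assume that $-T'\ge J(T)$ there, where $J$ is convex on $[0,1]$, $J(0)=0$ and $J>0$ on $(0,1]$. Then for $s\in(0,1/2]$, $k=J'(s)$ and every $g\in C_b^1([0,\infty))$ with $0\le g\le1$,
$$\E|g(R)-g(R\wedge u_0)|\le\frac1k\E|g'(R)|+s-\frac{J(s)}k.$$
\end{lemma}

\begin{proof}
The supporting line at $s$ gives $T\le-T'/k+r$ on $[u_0,\infty)$, where $r=s-J(s)/k\ge0$. The function $\bar g(u)=\max_{u_0\le w\le u}|g(w)-g(u_0)|$ is Lipschitz, with $0\le\bar g'\le|g'|$ almost everywhere and $\int\bar g'\le1$. The left side is therefore at most
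$$\E[\bar g(R);R>u_0]=\int_{u_0}^\infty\bar g'(u)T(u)\,\vd u\le\frac1k\E|g'(R)|+r.\qedhere$$
\end{proof}

\begin{lemma}\label{lem-upper}
Let $F$ be $1$-Lipschitz and $G(x)=\mu(F>x)$. If $x_1<x_2$, $G(x_1)\le1/2$ and $G(x_2)\ge t$, then
$$I_\mu(t)\le\inf_{x_1<x<x_2}\mu^+(\{F>x\})\le\frac{G(x_1)-G(x_2)}{x_2-x_1}.$$
\end{lemma}

\begin{proof}
Since $\{F>x\}^h\subset\{F>x-h\}$, we have $\mu^+(\{F>x\})\le-G'(x)$ for almost every $x$. Integrate over $(x_1,x_2)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th-stable}}]
\emph{Lower bounds in} (a). Let $J(s)=ps^{1+1/p}$ for $s\ge0$. Let $X=R\Theta$, where $\Theta$ has law $\varsigma$ and $R$ is independent of $\Theta$ with tail $T(u)=(1+u)^{-p}$. Then $-T'=J(T)$. Apply Lemma \ref{lem-hardy} with $u_0=0$ along each ray. For $f\in C_b^1(\R^d)$ with $0\le f\le1$, this gives
$$\E|f(X)-f(0)|\le\frac{\E|\nabla f(X)|}{J'(s)}+s-\frac{J(s)}{J'(s)},\qquad0<s\le\frac12.$$
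If $\PP(X\in A)=s$, then $\inf_{y\in\R}\E|\one_A(X)-y|=s$. By \eqref{approx}, the law of $X$ therefore has profile at least $J$.

The law $\nu_n$ of $n^{-1/p}X$ then satisfies $I_{\nu_n}(x)\ge n^{1/p}J(x)=J(nx)/n$. Fix $s\in(0,1/2]$ and put $k=J'(s)=(p+1)s^{1/p}$. By \eqref{tangent}, $\nu_n$ satisfies $\WC\big(1/k,s/((p+1)n)\big)$. Moreover,
$$m_3(\nu_n,1/k)\le m_2(\nu_n,1/k)\le4\E\big[(kn^{-1/p}R\wedge1)^2\big]\le\frac{8k^p}{(2-p)n}.$$
So $\nu_n^{*n}$ satisfies \eqref{main-f} with $\beta=1/k$, $r=s/(p+1)$ and $H\le Cs$, where $C=C(\varepsilon,p)$.

By the multivariate stable limit theorem (see \cite{MS}), suitable translates of $\nu_n^{*n}$ converge weakly to $\mu$, because $n\nu_n\to\Pi$ on sets bounded away from the origin. Inequality \eqref{main-f} is preserved by translations and weak limits. By \eqref{approx}, every $A$ with $\mu(A)=t\in(0,1/2]$ thus satisfies
\begin{equation}\label{stable}
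t\big[1-(\e^{Cs}t)^\delta\big]\le\frac{(1+\varepsilon)\mu^+(A)}{(p+1)s^{1/p}}+\frac s{p+1}.
\end{equation}

First take $\varepsilon=1$ and $s=ct$, where $c=c(p)>0$ satisfies $\e^{Cc}\le3/2$ and $2c\le1-(3/4)^\delta$. This gives $I_\mu(t)\ge c_pt^{1+1/p}$.

Next take $\varepsilon\in(0,1)$ and $s=(1-\varepsilon)t$. For $t\le t_*(\varepsilon,p)$ the left side of \eqref{stable} is at least $s$, so $(1+\varepsilon)\mu^+(A)\ge J((1-\varepsilon)t)$. Sets with measure in $[t_*,1/2]$ have boundary measure at least $c_pt_*^{1+1/p}$. Hence $\liminf_{t\to0}I_\mu(t)/J(t)\ge1$, uniformly in $d$ and $\mu$.

\emph{Upper bound in} (a). Let $S$ have law $\mu$ and let $y$ be large. Splitting the L\'evy measure at radius $y^{2/3}$, write $S=z_y+Y+Z$. Here $z_y\in\R^d$, $Z$ is compound Poisson with total intensity $y^{-2p/3}$, and $Y$ is centered with
$$\E|Y|^2=\int_{|x|\le y^{2/3}}|x|^2\,\Pi(\vd x)=\frac p{2-p}\,y^{2(2-p)/3}.$$
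By Chebyshev's inequality, $\PP(|Y|>\varepsilon y)=o(y^{-p})$ for each $\varepsilon>0$. The probability that $Z$ has two or more jumps is at most $y^{-4p/3}$. It follows that for each fixed $w>0$,
\begin{equation}\label{tail}
\PP(|S-z_y|>wy)\sim(wy)^{-p}\qquad(y\to\infty),
\end{equation}
uniformly in $d$ and $\mu$. Apply Lemma \ref{lem-upper} with $y=t^{-1/p}$, $F=|\cdot-z_y|$, $x_1=(1-2\varepsilon)y$ and $x_2=(1-\varepsilon)y$. We get
$$\limsup_{t\to0}\frac{I_\mu(t)}{t^{1+1/p}}\le\frac{(1-2\varepsilon)^{-p}-(1-\varepsilon)^{-p}}\varepsilon,$$
and the right side tends to $p$ as $\varepsilon\to0$.

(b) By (a), $\mu$ satisfies $\WC(c_p^{-1}r^{-1/p},r)$, so the upper bound follows from \eqref{cheeger}. For the lower bound take $f=\chi(|\cdot-z_y|/y)$, where $\chi$ is smooth and non-decreasing, $\chi=0$ on $[0,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$. For large $y$, \eqref{tail} gives $\Var_\mu(f)\ge y^{-p}/8$ and $\mu(|\nabla f|^2)\le8y^{-2-p}$. Hence $\alpha_\mu(y^{-p}/16)\ge y^2/128$.
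\end{proof}

\section{Examples}

In this section $\mu=\mu_0*\nu$, where $\mu_0(\vd x)=\e^{-V(x)}\vd x$ is a probability measure with $V$ continuous and radial, and $\nu$ is any compactly supported probability measure. Let $\sigma^2$ be the largest eigenvalue of the covariance of $\mu$, when this is finite, and let $T(u)=\mu_0(|x|>u)$. Constants may now depend on $\mu_0$ and $\nu$, but not on $n$. We first check the hypothesis of Theorem \ref{th-nagaev} with the correct constant.

\begin{lemma}\label{lem-radial}
Assume that $-T'(u)\sim J(T(u))$ as $u\to\infty$, where $J$ is positive and convex on some interval $(0,s_0)$ and $J(s)=o(s)$. Then for every $\varepsilon\in(0,1)$ there is a convex function $J_\varepsilon$, positive on $(0,1/2]$ and equal to $(1-\varepsilon)^2J$ near $0$, such that $I_\mu\ge J_\varepsilon$.
\end{lemma}

\begin{proof}
Let $\tilde J$ equal $(1-\varepsilon)J$ on $[0,s_1]$ and follow its tangent line afterwards. As $s_1\to0$, we have $\sup\tilde J'\to0$. Since $-T'$ is bounded below on compact subsets of $[1,\infty)$, it follows that $-T'\ge\tilde J(T)$ on $[1,\infty)$ for small $s_1$.

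Let $R\Theta$ be the polar decomposition of a vector with law $\mu_0$. Let $u_0$ be independent of it and uniform on $[1,2]$. Let $B$ be a ball containing the $2$-neighbourhood of the support of $\nu$. Take $f\in C_b^1(\R^d)$ with $0\le f\le1$, and let $f_B$ be its Lebesgue mean on $B$.

For $z$ in the support of $\nu$, the vector $z+(R\wedge u_0)\Theta$ has a bounded density supported in $B$, while the density of $z+R\Theta$ is bounded below on $B$. By the $L^1$ Poincar\'e inequality on $B$,
$$\E|f(z+(R\wedge u_0)\Theta)-f_B|\le C\,\E|\nabla f(z+R\Theta)|,$$
with $C$ independent of $z$ and $s_1$. Add the bound of Lemma \ref{lem-hardy} along each ray from $z$, and integrate over $z$. With $k=\tilde J'(s)$ this gives
$$\mu(|f-f_B|)\le\Big(\frac1k+C\Big)\mu(|\nabla f|)+s-\frac{\tilde J(s)}k.$$
By \eqref{approx}, $\mu^+(A)\ge\tilde J(s)/(1+Ck)$ whenever $\mu(A)=s\in(0,1/2]$. Choose $s_1$ with $C\sup\tilde J'\le\varepsilon$, and put $J_\varepsilon=(1-\varepsilon)\tilde J$.
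\end{proof}

The first example shows that both terms in \eqref{nagaev} have the best constants.

\begin{example}\label{ex-poly}
Let $V(x)=c+(d+p)\log(1+|x|)$, $p>0$, and let $\kappa=\lim_{u\to\infty}u^pT(u)$.
\begin{itemize}
\item[{\rm(a)}] If $p>2$ and $t=n^{-\gamma}$, then as $n\to\infty$,
$$I_{\mu^{*n}}(t)\sim\begin{cases}\dfrac{t\sqrt{2\log(1/t)}}{\sigma\sqrt n},&0<\gamma<\dfrac p2-1,\\[3mm]p\,t\Big(\dfrac t{\kappa n}\Big)^{1/p},&\gamma>\dfrac p2-1.\end{cases}$$
\item[{\rm(b)}] If $p\ne2$, then $\alpha_{\mu^{*n}}(r)\le C\big(n+(n/r)^{2/p}\big)$ for all $n\ge1$ and $r\in(0,1)$.
\end{itemize}
\end{example}

\begin{proof}
Lemma \ref{lem-radial} applies with $J(s)=p\kappa^{-1/p}s^{1+1/p}$.

(a) Use Theorem \ref{th-nagaev}(b) with $J_\varepsilon$, and note that $nJ(t/n)$ is of order $tn^{-(1+\gamma)/p}$. If $\gamma<p/2-1$, this is of larger order than the Gaussian term, so the minimizer in \eqref{nagaev} has $t_2=o(t)$. If $\gamma>p/2-1$, it is of smaller order, so the minimizer has $t_1=o(t)$. Letting $\varepsilon\to0$ proves both lower bounds.

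For the upper bounds, center $\mu$ and let $S_n$ have law $\mu^{*n}$. Suppose that $\gamma<p/2-1$. Choose $q\in(2+2\gamma,p)$ and a unit vector $\theta$ of maximal variance. Since the $q$-th moment is finite, the moderate deviation theorem \cite{Mic} gives
$$\PP\big(\langle\theta,S_n\rangle>x\sigma\sqrt n\big)\sim1-\Phi(x)\quad\text{uniformly for }0\le x\le\sqrt{(q-2)\log n}.$$
Define $x$ by $1-\Phi(x)=t$, so that $x^2\sim2\gamma\log n$. At the levels $\sigma\sqrt n(x-2\varepsilon/x)$ and $\sigma\sqrt n(x-\varepsilon/x)$, the tail probabilities are asymptotic to $\e^{2\varepsilon}t$ and $\e^\varepsilon t$. Lemma \ref{lem-upper} yields
$$I_{\mu^{*n}}(t)\le(1+o(1))\,\frac{\e^{2\varepsilon}-\e^\varepsilon}\varepsilon\,\frac{tx}{\sigma\sqrt n},$$
and we let $\varepsilon\to0$.

Suppose that $\gamma>p/2-1$, and put $y=(\kappa n/t)^{1/p}$. The law $\mu$ is centered and regularly varying of index $p>2$, and $y/\sqrt{n\log n}\to\infty$. Under these conditions, \cite[Lemma 2.1]{HLMS} gives $\PP(|S_n|>wy)\sim n\kappa(wy)^{-p}=w^{-p}t$ for each $w>0$. As in the proof of Theorem \ref{th-stable}, Lemma \ref{lem-upper} then yields $I_{\mu^{*n}}(t)\le(1+o(1))pt/y$.

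(b) By Lemma \ref{lem-radial} and \eqref{cheeger}, $\alpha_\mu(r)\le Cr^{-2/p}$. For $p>2$, use the second assertion of Theorem \ref{th-L2}. For $p<2$, use the first with $\beta=C(n/r)^{1/p}$, noting that $m_2(\mu,\beta)\le C\beta^{-p}$.
\end{proof}

In the second example, the weak Poincar\'e rate is determined up to constants for all $n$ and all small $r$.

\begin{example}\label{ex-weibull}
Let $V(x)=c+|x|^p$, $0<p<1$.
\begin{itemize}
\item[{\rm(a)}] As $t\to0$, uniformly in $n\ge1$,
$$I_{\mu^{*n}}(t)\ge(1-o(1))\,t\min\bigg\{\frac{\sqrt{2\log(1/t)}}{\sigma\sqrt n},\ p\Big(\log\frac nt\Big)^{1-1/p}\bigg\}.$$
\item[{\rm(b)}] There are $C,r_0>0$ such that for all $n\ge1$ and $0<r\le r_0$,
$$\frac1C\Big[n+\Big(\log\frac1r\Big)^{\frac{2(1-p)}p}\Big]\le\alpha_{\mu^{*n}}(r)\le C\Big[n+\Big(\log\frac1r\Big)^{\frac{2(1-p)}p}\Big].$$
\end{itemize}
\end{example}

\begin{proof}
Lemma \ref{lem-radial} applies with $J(s)=ps(\log(1/s))^{1-1/p}$.

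(a) In \eqref{nagaev}, either $t_1\ge(1-2\varepsilon)t$ or $t_2\ge\varepsilon t$. In the second case $nJ(t_2/n)\sim pt_2(\log(n/t))^{1-1/p}$ as $t\to0$, uniformly in $n$. The claim follows from Theorem \ref{th-nagaev}(b) on letting $\varepsilon\to0$.

(b) Put $L=\log(1/r)$. By Lemma \ref{lem-radial} and \eqref{cheeger}, $\alpha_\mu(r)\le CL^{2(1-p)/p}$ for small $r$. The upper bound follows from Theorem \ref{th-L2}, since $(\log n)^{2(1-p)/p}\le Cn$.

For the lower bound, center $\mu$. The variance of $\arctan(x_1/\sqrt n)$ under $\mu^{*n}$ is bounded away from zero, by the central limit theorem. Hence $\alpha_{\mu^{*n}}(r)\ge n/C$ for small $r$. It remains to treat the case $\sqrt n\le L^{1/p-1}$.

Let $y_n$ be a median of $x_1$ under $\mu^{*n}$, so that $|y_n|\le C\sqrt n$, and let $u=(L/4)^{1/p}$. Since $\log\mu(x_1>w)\sim-w^p$ as $w\to\infty$, for large $L$ we have
$$\mu^{*n}(x_1>y_n+u)\ge\tfrac12\mu\big(x_1>u+2C\sqrt n\big)\ge\e^{-L/2}.$$
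On the other hand, the concentration inequality \cite[Theorem 8]{BCR}, applied to the $1$-Lipschitz function $x_1$, bounds the left side by
$$2r+\exp\Big(-\frac u{4\sqrt{\alpha_{\mu^{*n}}(r)}}\Big).$$
For large $L$ this forces $\sqrt{\alpha_{\mu^{*n}}(r)}\ge u/(4L)$, as required.
\end{proof}

\begin{remark}
For $n=1$, the upper bounds on $\alpha$ in these two examples are those of \cite[Examples 4.3 and 4.2]{CZ}. Combined with \eqref{tensor}, those give rates of order $n(n/r)^{2/p}$ and $n(\log(n/r))^{2(1-p)/p}$. The results above replace each of these products by a sum.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BCR} F. Barthe, P. Cattiaux and C. Roberto, Concentration for independent random variables with heavy tails, \emph{Appl. Math. Res. Express} (2005), no. 2, 39--60; arXiv:math/0505492.

\bibitem{BH} F. Barthe and B. Huou, Perimeters, uniform enlargement and high dimensions, arXiv:1411.3564.

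\bibitem{BM} F. Barthe and B. Maurey, Some remarks on isoperimetry of Gaussian type, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 419--434.

\bibitem{Bob} S. G. Bobkov, Large deviations and isoperimetry over convex probability measures with heavy tails, \emph{Electron. J. Probab.} 12 (2007), 1072--1100.

\bibitem{BoH} S. G. Bobkov and C. Houdr\'e, Some connections between isoperimetric and Sobolev-type inequalities, \emph{Mem. Amer. Math. Soc.} 129 (1997), no. 616.

\bibitem{CHL} M. Capitaine, E. P. Hsu and M. Ledoux, Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces, \emph{Electron. Comm. Probab.} 2 (1997), 71--81.

\bibitem{CCG} P. Cattiaux, P. Cordero-Encinar and A. Guillin, Weak functional inequalities for perturbed measures, arXiv:2603.07790.

\bibitem{CGGR} P. Cattiaux, N. Gozlan, A. Guillin and C. Roberto, Functional inequalities for heavy tailed distributions and application to isoperimetry, \emph{Electron. J. Probab.} 15 (2010), 346--385.

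\bibitem{CZ} L.-J. Cheng and S.-Q. Zhang, Weak Poincar\'e inequalities for convolution probabilities measures, arXiv preprint, 2014.

\bibitem{Cou} T. A. Courtade, Bounds on the Poincar\'e constant for convolution measures, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020), 566--579.

\bibitem{HM} C. Houdr\'e and P. Marchal, On the concentration of measure phenomenon for stable and related random vectors, \emph{Ann. Probab.} 32 (2004), 1496--1508.

\bibitem{HLMS} H. Hult, F. Lindskog, T. Mikosch and G. Samorodnitsky, Functional large deviations for multivariate regularly varying random walks, \emph{Ann. Appl. Probab.} 15 (2005), 2651--2680.

\bibitem{Joh} O. Johnson, Convergence of the Poincar\'e constant, \emph{Theory Probab. Appl.} 48 (2004), 535--541.

\bibitem{MS} M. M. Meerschaert and H.-P. Scheffler, \emph{Limit Distributions for Sums of Independent Random Vectors}, Wiley, New York, 2001.

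\bibitem{Mic} R. Michel, Nonuniform central limit bounds with applications to probabilities of deviations, \emph{Ann. Probab.} 4 (1976), 102--106.

\bibitem{Nag} S. V. Nagaev, Large deviations of sums of independent random variables, \emph{Ann. Probab.} 7 (1979), 745--789.

\bibitem{RW} M. R\"ockner and F.-Y. Wang, Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups, \emph{J. Funct. Anal.} 185 (2001), 564--603.

\bibitem{WW} F.-Y. Wang and J. Wang, Functional inequalities for convolution probability measures, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52 (2016), 898--914.

\bibitem{Zim} D. Zimmermann, Logarithmic Sobolev inequalities for mollified compactly supported measures, \emph{J. Funct. Anal.} 265 (2013), 1064--1083.

\end{thebibliography}

\end{document}
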